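# Clus-PV: A Second-Order Optimal Algorithm for Clustered Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bernoulli bandits whose arms form known clusters of known width. Gore and Chaporkar (2025) gave a regret lower bound $C(\theta)\log T$ for this model, and an upper bound that matches it on some instances. General methods for structured bandits give $C(\theta)\log T+o(\log T)$. We determine the next term. Our algorithm, Clus-PV, has regret at most $C(\theta)\log T+O((\log\log T)^{3/2})$ on every instance. Outside an explicit null set, its regret is at most
$$C(\theta)\log T+\big(C_2(\theta)+o(1)\big)\log\log T .$$
It also satisfies a uniform gap-dependent bound of UCB type. We prove that no policy with these guarantees improves the explicit constant $C_2$ on a set of positive measure. Without structure, $C_2=-\tfrac52C$. With clusters, $C_2$ can be positive, because learning which arms to explore is itself a bandit problem of length about $\log T$.

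## 1 Introduction

In a multi-armed bandit, a learner repeatedly picks one of $K$ arms with unknown mean rewards and competes with the best arm. Lai and Robbins (1985) showed that the regret over $T$ rounds must grow like $\log T$, and they found the best constant. Known relations between the arms can reduce this constant.

Gore and Chaporkar (2025) study one such relation: means in the same cluster differ by less than a known width. Their lower bound charges each cluster the smaller of two costs, that of sampling all its arms and that of sampling only its worst arm. Their main theorem, on the algorithm Clus-UCB, always pays the first cost. This paper attains the smaller cost and then finds the exact coefficient of $\log\log T$.

### 1.1 Related Work

Graves and Lai (1997) expressed the optimal first-order constant of a structured bandit as the value of an optimization problem. Algorithms that approach it, under various regularity conditions, are due to Magureanu et al. (2014), Combes et al. (2017), Degenne et al. (2020), Dong and Ma (2023), and Van Parys and Golrezaei (2024). We therefore do not claim first-order optimality as new. These analyses do not resolve terms of order $\log\log T$. That of Degenne et al., for example, has error terms of order at least $\sqrt{\log T}$.

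Wagenmaker and Foster (2023) showed that learning the Graves–Lai allocation has a statistical cost, and they introduced a complexity measure for it. Saber et al. (2020) devote about $\log\log T$ rounds to this task in graph-structured bandits. We compute its exact asymptotic cost in the clustered model.

For unstructured bandits, the order of the second term is known. Garivier et al. (2019) proved a lower bound with second term $-O(\log\log T)$ for policies with a uniform logarithmic guarantee. Honda and Takemura (2015) and Garivier et al. (2022) gave upper bounds of this order, the latter being $C(\theta)(\log T-\log\log T)+O(1)$. Our coefficient $-5/2$ is consistent with the boundary $\log(T/n)+\xi\log\log(T/n)$, $\xi>-3/2$, of Lai (1987), taken at $n\asymp\log T$. We know of no earlier matching second-order constants, with or without structure.

Two further ideas are borrowed. A cost of $\frac12\log n$ per unknown parameter, valid for most parameter values, is due to Rissanen (1984); see also Pollak (1978) for sequential tests. Choosing a design from a small preliminary sample goes back at least to Kiefer and Sacks (1963).

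### 1.2 Our Contributions

- We prove a second-order lower bound with an explicit constant $C_2(\theta)$ (Theorem 1).
- We give an algorithm that attains $C(\theta)$ on every instance and $C_2(\theta)$ on almost every instance (Theorem 2).
- We show that $C_2$ cannot be attained without knowing the horizon, and that clustering can reverse its sign.

## 2 Model and Problem Formulation

### 2.1 Stochastic Bandit Framework

An instance is a vector $\theta=(\mu_1,\dots,\mu_K)\in(0,1)^K$ of Bernoulli means with a unique best arm $k^*$, whose mean is $\mu^*$. Put $\Delta_k=\mu^*-\mu_k$ and $\Delta_{\min}=\min_{k\ne k^*}\Delta_k$. With $N_k$ the number of pulls of arm $k$, the regret over $T$ rounds is
$$R(T,\theta)=\sum_k\Delta_k\,\mathbb E_\theta[N_k].$$
A policy may depend on $T$. It is *anytime* if it does not. Throughout,
$$\ell=\log T,\qquad \kappa=\log\log T .$$
Let $I(u,v)$ be the Bernoulli KL divergence. Let $I^+(u,v)=I(u,v)$ if $u<v$, and $0$ otherwise.

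### 2.2 Clustered Arm Structure

The arms are partitioned into known clusters $c$ with known widths $\beta_c>0$. The set $\Theta$ consists of the instances with $|\mu_i-\mu_j|<\beta_c$ for all arms $i,j$ of each cluster $c$.

From now on, "$k\in c$" ranges over the arms of $c$ *other than the best arm*, and a cluster left empty is ignored. For a fixed cluster and $u<\mu^*$, define
$$b(u)=I^+(u,\mu^*-\beta_c),\qquad \alpha(u)=I(u,\mu^*)-b(u)>0 .$$
Write $b_k=b(\mu_k)$, $\alpha_k=\alpha(\mu_k)$ and $L_c=1+\sum_{k\in c}b_k/\alpha_k$. A cluster can be explored in the following *modes*:

- **spread**, with cost $\sum_{k\in c}\Delta_k/(\alpha_kL_c)$;
- **probe $w$**, for an arm $w\in c$, with cost $\Delta_w/b_w\in(0,\infty]$.

Let $C_c$ be the smallest cost, and let $C(\theta)=\sum_cC_c$. A probe can be a cheapest mode only if $w$ has the lowest mean in $c$ (Lemma 1) and $c$ has another arm. In the optimal cluster all $b_k$ vanish. Thus $C(\theta)$ is the constant in Theorem 1 of Gore and Chaporkar (2025).

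We call $\theta$ **regular** if every cluster has exactly one cheapest mode, and $\mu_k\neq\mu^*-\beta_c$ whenever $k\in c$. Each cluster is then called *spread* or *probed*. The regular instances form an open set of full Lebesgue measure in $\Theta$ (Lemma 1).

## 3 Lower Bound for Regret

We call a policy **strongly good** if it has the following two properties.

- **(G1)** There is a constant $A$ such that $R(T,\theta)\le A\log T/\Delta_{\min}$ for all $\theta\in\Theta$ and $T\ge2$.
- **(G2)** For every $\theta\in\Theta$ and $\gamma>0$, $R(T,\theta)\le C(\theta)\ell+O(\ell^\gamma)$.

UCB1 satisfies (G1), which is a weaker form of the uniform condition of Garivier et al. (2019). Condition (G2) is the Lai–Robbins notion of a uniformly good policy, applied to the remainder.

For regular $\theta$ and $k\in c$, put $y_k=(\Delta_k-C_cb_k)/\alpha_k\geq 0$. Define
$$\boxed{\,C_2(\theta)=-\tfrac52\,C(\theta)+\sum_c\Gamma_c\,}\tag{1}$$
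with $\Gamma_c$ as follows. For a spread cluster,
$$\Gamma_c=\tfrac12\sum_{i\in c}y_i\cdot\#\{k\in c:\ k\ne i,\ b_k>0\}.\tag{2}$$
For a cluster with probe $w$, let $k$ range over $c\setminus\{w\}$ and set
$$h(u)=\frac{\mu^*-u-(\Delta_w/b_w)\,b(u)}{\alpha(u)},\qquad 
\Phi_c(x)=\sum_{k}y_k\alpha_kx_k-C_c\min_{k}\alpha_kx_k,$$
$$U_c=\Big\{u\in\prod_{k}[\mu_w,\mu_k]:\ \min_ku_k=\mu_w\ \text{ or }\ \sum_kh(u_k)\le C_c\Big\}.$$
Then
$$\Gamma_c=\inf\Big\{\Phi_c(x):\ x\ge0,\ \ \sum_kx_kI(\mu_k,u_k)\ge1\ \text{ for all }u\in U_c\Big\}.\tag{3}$$

**Theorem 1:** Consider a strongly good policy, and let $D_T(\theta)=\big(R(T,\theta)-C(\theta)\ell\big)/\kappa$.

(a) For every $\eta>0$, the Lebesgue measure of $\{\theta\in\Theta: D_T(\theta)<C_2(\theta)-\eta\}$ tends to $0$. In particular, $\limsup_TD_T(\theta)\ge C_2(\theta)$ for almost every $\theta$.

(b) For every regular $\theta$, $\ \liminf_TD_T(\theta)\ge-3C(\theta)+\sum_{c\text{ probed}}\Gamma_c$.

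(c) If the policy is anytime, then $\limsup_TD_T(\theta)\ge C_2(\theta)+C(\theta)$ for almost every $\theta$.

The proof is in Appendix A.2. The terms have the following meaning.

- Alternatives with gap $1/\ell$ allow an error probability of order $\ell^3/T$. This contributes $-3C$.
- A test costs an extra $\kappa/2$ for each heavily sampled arm it uses. This contributes $C/2$ and the terms (2).
- Program (3) is a Graves–Lai problem at the next scale. The set $U_c$ describes instances on which another probe, or spreading, is at least as cheap. Ruling them out takes $x_k\kappa$ pulls of each arm $k$, at net cost $\Phi_c(x)\kappa$.

## 4 Clus-PV Algorithm

Clus-PV (plan and verify) uses the parameters
$$\delta=\kappa^{-1/8},\qquad n_-=\lceil\kappa^{1/2}\rceil,\qquad n_+=\lceil\kappa^{3/2}\rceil .$$

The costs of Section 2.2 make sense for any $p\in(0,1)^K$ with a unique largest coordinate. We use the following terms.

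- The *plan* of $p$ consists of its *leader* $a=\arg\max_kp_k$ and a cheapest mode for each cluster, with ties broken by a fixed rule.
- The leader, the probes and the arms of spread clusters are *active*.
- A plan is *correct for* $\lambda\in\Theta$ if its leader is the best arm of $\lambda$ and all its modes are cheapest under $\lambda$.
- A vector $p$ is *clear* if it lies in $(0,1)^K$, if $p_a-p_k>5\delta$ for all $k\ne a$, and if $p_a-p_w-\beta_c>5\delta$ for each probe $w\in c$.

Let $\Phi_c^p$ denote $\Phi_c$ computed at $p$, and let $I_\delta(s,v)=\min\{I(u,v):u\in[0,1],\,|u-s|\le\delta\}$. To *fall back* is to run a fresh copy of UCB1 for all remaining rounds.

**Algorithm 1 (Clus-PV).** *Input:* $T$, the clusters and their widths. If $T$ is below a constant $T_0(K)$, fall back at once.

1. **Plan.** Pull each arm $n_-$ times, and let $p$ be the vector of sample means.

2. **Verify.** If $p$ is clear, consider integers $n_k\in[n_-,n_+]$ with $n_k=n_+$ on active arms. Minimize $\sum_{c\text{ probed}}\Phi^p_c(n)$ subject to
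$$\sum_kn_kI_\delta(p_k,\lambda_k)\ge\kappa+\sqrt\kappa\quad\text{for all }\lambda\in\Theta\text{ for which the plan is not correct.}\tag{4}$$
If this is feasible, draw $n_k$ new samples of each arm $k$. *Accept* $p$ if each new batch has mean within $\delta$ of $p_k$.

   If $p$ is unclear, or (4) is infeasible, or $p$ is not accepted, draw $n_+$ new samples of each arm and replace $p$ by their means. Fall back if this new $p$ is not clear.

3. **Set the level.** Pull the leader $a$ another $\lceil\ell^3\rceil$ times. Let $q$ be the mean of this batch minus $1/\ell$.

4. **Test.** Put $g_k=p_a-p_k$ and $g=\min_{k\neq a}g_k$. Let $S$ be the set of arms $k$ whose $g_k$ exceeds the width of their cluster. Set $B_k=\lceil K\ell/(g\,g_k)\rceil$ for active $k\ne a$, and $B_k=3n_+$ for inactive $k$. With $N_k$ and $\hat\mu_k$ the current count and mean of *all* samples of arm $k$, define for $i\in c$
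$$Z_i=N_iI^+(\hat\mu_i,q)+\sum_{k\in c\cap S,\,k\ne i}N_kI^+(\hat\mu_k,q-\beta_c),\qquad f_i=\ell-3\kappa+\tfrac12\!\!\sum_{k\in(c\cap S)\cup\{i\}}\!\!\log B_k .$$
Here $c$ excludes the leader. Treat the clusters in turn. While $\min_{i\in c}(Z_i-f_i)<0$, pull a minimizing arm if $c$ is spread, and pull the probe otherwise. If the arm to be pulled already has $N_k=B_k$, fall back instead.

5. **Commit.** Pull $a$ in all remaining rounds.

**Theorem 2:** Clus-PV satisfies (G1) with $A$ depending only on $K$. For every $\theta\in\Theta$,
$$R(T,\theta)\le C(\theta)\log T+O\big((\log\log T)^{3/2}\big),$$
so it is strongly good. For every regular $\theta$,
$$R(T,\theta)\le C(\theta)\log T+\big(C_2(\theta)+o(1)\big)\log\log T .$$

The proof is in Appendix A.3. We note three points.

- **Optimality.** By Theorems 1 and 2, the remainder $D_T$ of Clus-PV converges to $C_2$ in measure. For almost every $\theta$, $C_2(\theta)$ is its limit superior.
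- **Relation to Clus-UCB.** The statistic $Z_i$ is essentially the one inside the Clus-UCB index, and a similar one appears in Magureanu et al. (2014). The gain comes from the use of probes, from Step 2, and from the thresholds.
- **Need for uniformity.** If $3\kappa$ is replaced by $\sqrt\ell$ in $f_i$, the same proof gives $R\le C(\theta)(\ell-\sqrt\ell)+O(\kappa^{3/2})$ at each fixed instance, but (G1) is lost. So the second-order question needs a uniform condition such as (G1).

## 5 Examples and Discussion

**No structure.** If all $\beta_c\ge1$, then every instance is regular and every $\Gamma_c$ is zero. The optimal regret, in the sense of Theorems 1 and 2, is
$$\sum_{k\ne k^*}\frac{\Delta_k}{I(\mu_k,\mu^*)}\Big(\log T-\tfrac52\log\log T\Big)+o(\log\log T).$$

**A positive second term.** Put the best arm in its own cluster. Let a second cluster, of width $\beta$, contain:

- an arm $w$ with $\mu_w<\mu^*-\beta$;
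- $m$ arms of mean $v\in(\mu_w,\mu_w+\beta)$, where $v\neq\mu^*-\beta$;
- an arm $j$ of mean $\mu_w+t$, for a small $t>0$.

Choose $m$ so that $m\,h(v)>\Delta_w/b_w$. By identity (5) below, the cluster is probed and $C(\theta)=\Delta_w/b_w$ for all small $t$. This is strictly below the constant in the Clus-UCB bound.

The choice of $m$ gives $\Phi_c(x)\ge y_j\alpha_jx_j$, so $\Gamma_c\ge y_j\alpha_j/I(\mu_w+t,\mu_w)$. The numerator is concave in $t$, vanishes at $t=0$, and equals $\beta$ at $t=\mu^*-\beta-\mu_w$. It is therefore at least a constant times $t$. The denominator is $O(t^2)$, so $\Gamma_c\to\infty$ as $t\to0$.

By Theorem 1(b), for small $t$ every strongly good policy exceeds $C(\theta)\log T$ by a positive multiple of $\log\log T$. The negative second term of unstructured bandits thus does not carry over.

## 6 Misspecification of Cluster Widths

Suppose Clus-PV is run with widths $\beta'_c\ge\beta_c$. The true instance lies in the larger model, so Theorem 2 holds with constants computed from $\beta'$. Since $\alpha_kL_c\ge I(\mu_k,\mu^*)$, the leading constant never exceeds that of Lai and Robbins. We make no claim for underestimated widths.

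## 7 Limitations and Future Work

The lower bound $C_2$ holds in measure. At an individual regular instance we prove only Theorem 1(b). On the null set of irregular instances, the exact remainder is open. It is also open whether an anytime policy attains $C_2+C$.

The results are asymptotic. The constants $T_0$ and $A$ are large, we do not study the cost of solving (4), and we report no simulations. A practical index policy with the same expansion would be valuable, as would an extension beyond Bernoulli rewards.

## 8 Conclusion

We found the first two terms of the optimal regret for clustered Bernoulli bandits and gave an algorithm that attains both. The second term combines the allowed error probability, the cost of testing with unknown means, and the cost of learning how to explore.

## References

- P. Auer, N. Cesa-Bianchi, P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
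- R. Combes, S. Magureanu, A. Proutiere (2017). Minimal exploration in structured stochastic bandits. arXiv:1711.00400.
- R. Degenne, H. Shao, W. Koolen (2020). Structure adaptive algorithms for stochastic bandits. arXiv:2007.00969.
- K. Dong, T. Ma (2023). Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*.
- A. Garivier, H. Hadiji, P. Ménard, G. Stoltz (2022). KL-UCB-Switch. *JMLR* 23; arXiv:1805.05071.
- A. Garivier, P. Ménard, G. Stoltz (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.* 44.
- A. Gore, P. Chaporkar (2025). Clus-UCB: a near-optimal algorithm for clustered bandits. arXiv:2508.02909.
- T. Graves, T. L. Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35.
- J. Honda, A. Takemura (2015). Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR* 16.
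- J. Kiefer, J. Sacks (1963). Asymptotically optimum sequential inference and design. *Ann. Math. Statist.* 34.
- T. L. Lai (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15.
- T. L. Lai, H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- S. Magureanu, R. Combes, A. Proutiere (2014). Lipschitz bandits: regret lower bounds and optimal algorithms. arXiv:1405.4758.
- M. Pollak (1978). Optimality and almost optimality of mixture stopping rules. *Ann. Statist.* 6.
- J. Rissanen (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory* 30.
- H. Saber, P. Ménard, O.-A. Maillard (2020). Optimal strategies for graph-structured bandits. arXiv:2007.03224.
- B. Van Parys, N. Golrezaei (2024). Optimal learning for structured bandits. *Management Science*; arXiv:2007.07302.
- A. Wagenmaker, D. Foster (2023). Instance-optimality in interactive decision making: toward a non-asymptotic theory. arXiv:2304.12466.
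- F. Willems, Y. Shtarkov, T. Tjalkens (1995). The context-tree weighting method: basic properties. *IEEE Trans. Inf. Theory* 41.

## A Appendix

### A.1 Preliminaries

The formulas for $y_k$ and $\Phi_c$ also make sense at irregular instances, with $w$ any probe that is a cheapest mode. For $x\ge0$ and $i\in c$, let
$$J_i(x)=\alpha_ix_i+\sum_{k\in c}b_kx_k .$$
For every real $Y$,
$$\sum_{k\in c}\frac{\Delta_k-Yb_k}{\alpha_k}-Y=L_c\,(\text{spread cost}-Y).\tag{5}$$
Hence $\sum_ky_k\ge C_c$, with equality exactly when spreading is cheapest. Put $y_i'=C_cy_i/\sum_ky_k$, so that $\sum_i y'_i=C_c$. From $\Delta_k=C_cb_k+y_k\alpha_k$ we get
$$\sum_{k\in c}\Delta_kx_k\ge\sum_{i\in c}y_i'J_i(x),\quad\text{with equality and }y'=y\text{ if spreading is cheapest,}\tag{6}$$
$$\sum_{k\in c}\Delta_kx_k=C_c\min_{i\ne w}J_i(x)+\Phi_c(x)\quad\text{if probe }w\text{ is cheapest.}\tag{7}$$

**Lemma 1:**

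(i) The function $b(u)/(\mu^*-u)$ is strictly decreasing on $(0,\mu^*-\beta_c]$.

(ii) If $b_w>0$, then $h(\mu_w)=0$ and $h$ is strictly increasing on $[\mu_w,\mu^*)$.

(iii) The regular instances form an open set of full measure.

(iv) In a probed cluster of a regular instance, $\Phi_c(x)\ge c_0\sum_{k\ne w}x_k$ for some $c_0>0$. Every $x$ feasible in (3) has $x_k\ge1/I(\mu_k,\mu_w)$, and $0<\Gamma_c<\infty$.

*Proof.* (i) By convexity, $b(u)/(\mu^*-\beta_c-u)$ is positive and nonincreasing for $u<\mu^*-\beta_c$. Multiply it by the strictly decreasing factor $(\mu^*-\beta_c-u)/(\mu^*-u)$.

(ii) The function $\alpha(u)=\max_{v\in[\mu^*-\beta_c,\mu^*]}\{I(u,\mu^*)-I(u,v)\}$ is a maximum of affine functions and vanishes at $\mu^*$. So $\alpha(u)/(\mu^*-u)$ is nonincreasing. It is strictly decreasing for $u\ge\mu^*-\beta_c$, where $\alpha$ is strictly convex. Divide the numerator and denominator of $h$ by $\mu^*-u$ and use (i).

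(iii) Openness follows from continuity of the costs. Off finitely many hyperplanes, irregularity means a tie between spreading and probing the worst arm. By (5), this is the equation $\sum_{k\ne w}h(\mu_k)=\Delta_w/b_w$. It defines a null set by (ii) and Fubini's theorem.

(iv) Here $y_w=0$, $y_k>0$ for $k\ne w$, and $\sum y_k>C_c$. Bounding the minimum by a weighted average gives $\Phi_c(x)\ge(1-C_c/\sum y_k)\sum y_k\alpha_kx_k$. Lowering the single coordinate $\mu_k$ to $\mu_w$ gives a point of $U_c$, which yields the bound on $x_k$. Finally, $U_c$ is compact and omits $(\mu_k)_{k\ne w}$, so (3) is feasible. ∎

The function $C_2$ is measurable. Indeed, (3) equals the infimum over positive rational $x$ of $\Phi_c(x)/\min_{u\in U_c}\sum_kx_kI(\mu_k,u_k)$, and the denominator is lower semicontinuous in $\theta$.

### A.2 Proof of Theorem 1

We use the chain rule and data processing for KL divergence (Garivier et al., 2019, Section 2). For any partition of the histories into events $A_1,\dots,A_m$, they give
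$$\sum_k\mathbb E_\theta[N_k]\,I(\mu_k,\lambda_k)\ge\sum_j\mathbb P_\theta(A_j)\log\frac1{\mathbb P_\lambda(A_j)}-\log m.\tag{8}$$
Write $J_i=J_i(N)$ and $\mathcal R_c=\sum_{k\in c}\Delta_kN_k$. Implicit constants may depend on the instance and the policy.

**Step 1: A change of measure on an arbitrary event.** Fix any $\theta\in\Theta$, an arm $i\in c$, and $\varepsilon\in[1/(2\ell),2/\ell]$. Define $\lambda^i$ by
$$\lambda^i_i=\mu^*+\varepsilon,\qquad\lambda^i_k=\max(\mu_k,\mu^*-\beta_c+2\varepsilon)\quad(k\in c,\ k\ne i),$$
leaving the other means unchanged. For large $T$, $\lambda^i$ lies in $\Theta$ and has smallest gap $\varepsilon$. Write $\mathbb P=\mathbb P_\theta$ and $\mathbb Q_i=\mathbb P_{\lambda^i}$.

Let $\mathcal E_T$ be the event that $k^*$ is pulled in more than $T/4$ of the rounds in $(T/2,T]$. By (G1) and Markov's inequality,
$$\mathbb P(\mathcal E_T^c)=O(\ell/T),\qquad\mathbb Q_i(\mathcal E_T)\le\frac{4A\ell}{T\varepsilon^2}\le \frac{16A\ell^3}{T}.\tag{9}$$

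The log-likelihood ratio is $\mathcal L=\log(d\mathbb P/d\mathbb Q_i)=\sum_kN_kI(\mu_k,\lambda_k^i)+\mathcal M$. Here $\mathcal M$ is a centered martingale with bounded increments that moves only when a suboptimal arm is pulled. So $\mathbb E\mathcal M^2=O(\ell)$ by (G1). Also by (G1),
$$\mathbb E\Big|\sum_kN_kI(\mu_k,\lambda^i_k)-J_i\Big|=O(\varepsilon\ell)=O(1).\tag{10}$$

For any event $G'$, Jensen's inequality gives $\mathbb E[\mathcal L\mathbf 1_{G'}]\ge\mathbb P(G')\log(\mathbb P(G')/\mathbb Q_i(G'))$. Cauchy–Schwarz gives $|\mathbb E[\mathcal M\mathbf 1_{G'}]|=|\mathbb E[\mathcal M\mathbf 1_{G'^c}]|=O(\sqrt{\ell\,\mathbb P(G'^c)})$. Taking $G'=G\cap\mathcal E_T$, we obtain, uniformly over events $G$,
$$\mathbb E[J_i\mathbf 1_G]\ge\mathbb P(G)(\ell-3\kappa)-O\Big(1+\sqrt{\ell\,\mathbb P(G^c)}\Big).\tag{11}$$

In particular $\mathbb EJ_i\ge\ell-3\kappa-O(1)$. By (6), $\mathbb E\mathcal R_c\ge C_c(\ell-3\kappa)-O(1)$ for every cluster. Subtracting the other clusters from (G2) gives, for every instance and every $\gamma>0$,
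$$\mathbb E\mathcal R_c\le C_c\ell+O(\ell^\gamma).\tag{12}$$

**Step 2: The counts converge.** From now on $\theta$ is regular. Apply (11) to $G=\{J_i<(1-\eta)\ell\}$ for a fixed $\eta>0$. This gives $\mathbb P(G)=O(\ell^{-1/2})$, and so $\mathbb E(1-J_i/\ell)^+\to0$.

In a spread cluster all $y_i$ are positive. By (6) and (12), $J_i/\ell\to1$ in $L^1$ for every $i$. The linear map $x\mapsto(J_i(x))_i$ has determinant $L_c\prod\alpha_k>0$. Hence $N_k/\ell\to1/(\alpha_kL_c)$ in probability.

In a probed cluster, (7) and (12) give $\mathbb E\Phi_c(N)=o(\ell)$ and $\min_{i\ne w}J_i/\ell\to1$ in $L^1$. By Lemma 1(iv), $N_k/\ell\to0$ for $k\ne w$. Hence $N_w/\ell\to1/b_w$ in probability.

**Step 3: The cost of learning the plan.** We show that for each probed cluster,
$$\liminf_T\Phi_c(\mathbb E_\theta N)/\kappa\ge\Gamma_c.\tag{13}$$

Take $u\in U_c$ and a small $t>0$. Let $\lambda_k=u_k-t$ for $k\in c\setminus\{w\}$, and let $\lambda$ agree with $\theta$ elsewhere. The width constraints are strict, so $\lambda\in\Theta$. Moreover $C_c(\lambda)<C_c(\theta)$. If $\min u_k=\mu_w$, this follows from Lemma 1(i). Otherwise it follows from Lemma 1(ii) and (5).

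Fix $Y$ strictly between these two values, and let $W=\{\Delta_wN_w\ge Y\ell\}$. Step 2 gives $\mathbb P_\theta(W)\to1$. Put $z=\mathbb P_\lambda(W)$. At the instance $\lambda$ we have $\mathcal R_c\ge Y\ell$ on $W$. Applying (6), (11) with $G=W^c$, and (12), all at $\lambda$, gives
$$Y\ell z+C_c(\lambda)(1-z)(\ell-3\kappa)-O(1+\sqrt{\ell z})\le\mathbb E_\lambda\mathcal R_c\le C_c(\lambda)\ell+O(\ell^\gamma).$$
Thus $\ell z=O(\ell^\gamma+\sqrt{\ell z})$, so $z=O(\ell^{\gamma-1})$ for every $\gamma>0$. Now (8), with the partition $\{W,W^c\}$, yields
$$\liminf_T\sum_{k\in c\setminus\{w\}}\frac{\mathbb E_\theta N_k}{\kappa}\,I(\mu_k,u_k-t)\ge1 .$$

If the limit inferior in (13) is finite, Lemma 1(iv) gives a subsequence attaining it along which $(\mathbb E_\theta N_k/\kappa)_{k\ne w}$ converges to some $x$. Letting $t\to0$ for each $u$ shows that $x$ is feasible in (3). This proves (13).

Part (b) follows by applying (6) and (7) to $x=\mathbb E_\theta N$, and using (11) and (13).

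**Step 4: The cost of unknown means.** Fix a compact box $\mathcal B$ of regular instances with nonempty interior. The best arm, the modes and the sets $\{k:b_k>0\}$ are constant on $\mathcal B$. Let $d\in\{2,3\}$. Suppose that along a sequence of horizons, with $\varepsilon$ not depending on $\theta$,
$$\int_{\mathcal B}\mathbb Q_i(\mathcal E_T)\,d\theta=O(\ell^d/T)\quad\text{for every }i\neq k^*.\tag{14}$$

For $i$ in a spread cluster, let $S_i=\{i\}\cup\{k\in c:b_k>0\}$. For $i\ne w$ in a probed cluster, let $S_i=\{w\}$. Put $s=|S_i|$. On $\mathcal B$, the alternative $\lambda^i$ does not depend on the coordinates $(\mu_k)_{k\in S_i}$.

Fix $\eta\in(0,\frac12)$, and set $n=\lceil\ell^{1-\eta}\rceil$ and $r=\ell^{\eta-1/2}$. Let $\mathcal F_\theta$ be the event that each $k\in S_i$ is pulled at least $n$ times, and that its first $n$ rewards have mean within $r$ of $\mu_k$. Step 2 and Hoeffding's inequality give $\mathbb P_\theta(\mathcal F_\theta)\to1$.

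A fixed history lies in $\mathcal F_\theta$ only for $(\mu_k)_{k\in S_i}$ in a cube of volume $(2r)^s$. Integrating over these coordinates first gives
$$\int_{\mathcal B}\mathbb Q_i(\mathcal E_T\cap\mathcal F_\theta)\,d\theta=O(r^s\ell^d/T).$$
By Markov's inequality, outside a set $\mathcal B_T$ of measure $O(\ell^{-\eta})$ we have, for all these $i$,
$$\mathbb Q_i(\mathcal E_T)\le\ell^{d+\eta}/T,\qquad\mathbb Q_i(\mathcal E_T\cap\mathcal F_\theta)\le r^s\ell^{d+\eta}/T .$$

Apply (8) to the partition $\{\mathcal E_T\cap\mathcal F_\theta,\ \mathcal E_T\setminus\mathcal F_\theta,\ \mathcal E_T^c\}$, and use (9) and (10). For $\theta\notin\mathcal B_T$,
$$\mathbb E_\theta J_i\ge\ell-(d+\eta)\kappa+\mathbb P_\theta(\mathcal F_\theta)\,s\,(\tfrac12-\eta)\kappa-O(1).$$
Insert this in (6) and (7), and use (13). For $\theta\notin\mathcal B_T$,
$$D_T(\theta)\ge C_2(\theta)+(3-d)C(\theta)-(K+1)\eta\,C(\theta)-o(1),$$
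where the $o(1)$ tends to zero at each fixed $\theta$. The function $C$ is bounded on $\mathcal B$ and $\eta$ is arbitrary. By bounded convergence, $\big(C_2+(3-d)C-D_T\big)^+\to0$ in measure on $\mathcal B$ along the sequence. It then tends to zero almost everywhere along a subsequence.

**Step 5: Conclusion.** By (9), condition (14) holds with $d=3$ along all horizons. Countably many boxes cover the regular set, and $\Theta$ has finite measure. This proves (a).

For (c), take a large integer $m$, set $\varepsilon=1/m$, and consider the horizons $2^j$ with $m\le j\le2m$. This $\varepsilon$ is in the range of Step 1 for each of them. Their windows $(2^{j-1},2^j]$ are disjoint. For an anytime policy, (G1) therefore gives
$$\varepsilon\sum_{j=m}^{2m}2^{j-2}\,\mathbb Q_i(\mathcal E_{2^j})\le R(2^{2m},\lambda^i)\le2Am^2 .$$
Sum over $i$ and integrate over $\mathcal B$. Some $j\in[m,2m]$ satisfies $2^j\sum_i\int_{\mathcal B}\mathbb Q_i(\mathcal E_{2^j})\,d\theta=O(m^2)$. So (14) holds with $d=2$ along a sequence of horizons, and Step 4 proves (c). ∎

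### A.3 Proof of Theorem 2

We use two published bounds.

- UCB1 has regret at most $8\sum_{k\ne k^*}\log T/\Delta_k+(1+\pi^2/3)\sum_k\Delta_k$ (Auer et al., 2002, Theorem 1).
- The Krichevsky–Trofimov mixture, which has a Beta$(\frac12,\frac12)$ prior, gives each binary string of length $n\ge1$ at least $1/(2\sqrt n)$ times its maximum likelihood (Willems et al., 1995).

For a fixed set $S'$ of arms, the product over $k\in S'$ of the mixture probability divided by the true likelihood is a nonnegative martingale of mean one. Ville's inequality gives
$$\mathbb P\Big(\text{at some time after Step 1, }\sum_{k\in S'}\big[N_kI(\hat\mu_k,\mu_k)-\tfrac12\log N_k\big]\ge x\Big)\le2^Ke^{-x}.\tag{15}$$

The next lemma will bound the overshoot of the tests on every sample path.

**Lemma 2:** Let $0\le r<q<1$. For a binary sample of size $N$ and mean $\hat\mu$, put $X=NI^+(\hat\mu,r)$ and $V=NI^+(\hat\mu,q)-X$. Both are zero for the empty sample.

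(i) One more observation raises each of $X$ and $V$ by at most $\log\frac1{1-q}$.

(ii) After any number of further observations, the new values satisfy $X'-X\le(V'-V)^+/(q-r)$. In particular, $X\le V/(q-r)$.

*Proof.* Let $\Lambda(v)$ be the log-likelihood of the sample at mean $v$. Then $V=\max_{[r,q]}\Lambda-\Lambda(q)$. Also $X=\max_{[0,r]}\Lambda-\Lambda(r)$ if $r>0$, and $X=0$ if $r=0$. Part (i) follows.

For (ii), assume $X'>0$, so the new mean $v$ is below $r$. Let $\Lambda_0$ be the log-likelihood of the added block.

Suppose first that the old sample is empty or has mean at most $r$. Then $V'-V=\Lambda_0(r)-\Lambda_0(q)$ and $X'-X\le\Lambda_0(v)-\Lambda_0(r)$. Concavity of $\Lambda_0$ gives $X'-X\le\frac{r-v}{q-r}(V'-V)$, as required.

Otherwise the old mean exceeds $r$, so $X=0$ and the block has mean below $r$. Allowing real-valued counts, first add the fraction of the block that brings the mean to $r$. This leaves $X=0$. It does not lower $V$, since $\Lambda_0$ decreases on $[r,q]$. Apply the first case to the rest of the block. ∎

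**Lemma 3:** Let $\theta$ be regular. For large $T$, program (4) is feasible at every $p$ with $\|p-\theta\|_\infty\le\delta$. Uniformly over such $p$, its solution satisfies
$$\sum_{c\text{ probed}}\Phi_c(n)\le\Big(\sum_{c\text{ probed}}\Gamma_c+o(1)\Big)\kappa .$$

*Proof.* For large $T$, such a $p$ has the same plan as $\theta$. Fix $\eta>0$. In each probed cluster choose $x$ feasible in (3) with $\Phi_c(x)\le\Gamma_c+\eta$. Set $n_k=\lceil(1+\eta)x_k\kappa\rceil$ on inactive arms. Since $x_k>0$, this lies in $[n_-,n_+]$ for large $T$.

Suppose this choice violates (4) along a sequence $T_j\to\infty$, $p^j\to\theta$, with witnesses $\lambda^j\in\Theta$. Pass to a subsequence with $\lambda^j\to\lambda\in[0,1]^K$. Since $n_+/\kappa\to\infty$, Pinsker's inequality gives $\lambda_k=\mu_k$ on active arms. Lower semicontinuity of $I$ gives $\sum_kx_kI(\mu_k,\lambda_k)<1$ in every probed cluster. In particular $\lambda\in(0,1)^K$. In these clusters $\lambda_k\le\mu_w+\beta_c<\mu^*$, so $k^*$ is the unique best arm of $\lambda$.

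Let $u_k$ be the projection of $\lambda_k$ onto $[\mu_w,\mu_k]$. Then $\sum_kx_kI(\mu_k,u_k)<1$, so $u\notin U_c$. Hence $\lambda_k\ge u_k>\mu_w$ for all $k\ne w$, and $\sum_kh(\lambda_k)\ge\sum_kh(u_k)>C_c$.

By Lemma 1(i) and (5), probe $w$ is the unique cheapest mode under $\lambda$. The spread clusters are unchanged. By continuity the plan is correct for $\lambda^j$ when $j$ is large, which is a contradiction.

So the optimal value of (4) is at most $\big((1+\eta)\sum(\Gamma_c+\eta)+o(1)\big)\kappa$. Finally, $|\Phi^p_c(n)-\Phi_c(n)|=o(1)\sum_{k\in c\setminus\{w\}}n_k=o(1)\Phi_c(n)$ by Lemma 1(iv). Let $\eta\to0$. ∎

We now prove the theorem. Always $B_k=O(\ell\kappa^{1/4})$. Choose $T_0(K)$ so that for $T\ge T_0$ we have $n_-<n_+$, $3n_+\le\ell$ and $3\kappa\le\ell/2$, and Steps 1–4 fit within $T$ rounds. Then $N_k\le B_k$ for all $k\ne a$ throughout Step 4.

Define two events.

- $H$: every batch drawn in Steps 1–2 has mean within $\delta/2$ of the truth.
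- $F$: every batch of size $n_+$ drawn in Step 2 has mean within $\delta$ of the truth, and the batch of Step 3, if drawn, has mean within $1/\ell$ of $\mu_a$.

Each batch size is fixed before the batch is drawn. Hoeffding's inequality gives, uniformly in $\theta$,
$$\mathbb P(H^c)\le6Ke^{-\kappa^{1/4}/2},\qquad\mathbb P(F^c)\le4Ke^{-2\kappa^{5/4}}+2T^{-2}=O(\ell^{-4}).$$

**Part 1: Regret in Steps 3 and 5.** Suppose $F$ holds and Step 3 is reached. Then $|p_k-\mu_k|\le2\delta$ for all active arms. Since $p$ is clear, $\mu_k<\mu_a$ for active $k\ne a$, and $\mu_k<\mu_w+\beta_c<\mu_a$ in probed clusters. So $a=k^*$. Step 3 therefore costs at most $\lceil\ell^3\rceil\mathbb P(F^c)=o(1)$.

The event $q>\mu_a$ has probability at most $T^{-2}$. Suppose instead that $q\le\mu_a$ and that the algorithm commits to $a\ne k^*$. Then $Z_{k^*}\ge f_{k^*}$. Also $\mu^*\ge q+\Delta_a$, and $\mu_k\ge q-\beta_c+\Delta_a$ throughout the cluster of $k^*$.

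Convexity of $I(u,\cdot)$ gives $I(u,v')\ge(1+\Delta_a)I^+(u,v)$ whenever $v'\ge v+\Delta_a$. So the event in (15) occurs for some $S'$, with $x=(1+\Delta_a)(\ell-3\kappa)$. A union bound over $S'$ and $a$ shows that Step 5 costs at most
$$T^{-1}+4^K\ell^3\sum_{a\ne k^*}\Delta_ae^{-\Delta_a\ell/2}.$$
This is $o(1)$ for fixed $\theta$. Since $z^2e^{-z/2}\le3$ for $z\ge0$, it is also at most $1+3K4^K\ell/\Delta_{\min}$.

**Part 2: Proof of (G1).** Steps 1–2 cost at most $3Kn_+$, and falling back costs $O(\ell/\Delta_{\min})$.

If $H$ holds and Step 4 is reached, then $a=k^*$ and $|g_k-\Delta_k|\le\delta<g_k/5$. So $\Delta_kB_k\le2K\ell/\Delta_{\min}+1$ for every active $k\neq a$. The contribution of Step 4 on $H^c$ is $O(\ell\kappa^{1/4})\mathbb P(H^c)=O(\ell)$. All constants so far depend only on $K$. With Part 1, this proves (G1).

**Part 3: Wrong plans and falling back.** From now on $\theta$ is fixed and $T$ is large. Let $G$ be the event that $F$ holds and Step 3 is reached with a plan that is correct for $\theta$. This event is determined before Step 4 begins. On $G$ we have $\mu^*-2/\ell\le q\le\mu^*$.

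By continuity of the costs, every $p$ within $\delta$ of $\theta$ is clear and has a correct plan. So on $F$, the event $G$ can fail only if Step 2 accepts an incorrect plan. Given such a $p$, Chernoff's bound and (4) with $\lambda=\theta$ bound the probability of acceptance by
$$\prod_ke^{-n_kI_\delta(p_k,\mu_k)}\le e^{-\sqrt\kappa}/\ell .$$
Hence Steps 1, 2, 4 and the fallback contribute $O(\ell\kappa^{1/4})\mathbb P(G^c)=o(1)$ on $G^c$.

Next we check the budgets. In a spread cluster, Pinsker's inequality gives $B_k\ge2\ell/I(p_k,p_a)$. A probe costs no more than spreading, so
$$\frac{g_w}{I^+(p_w,p_a-\beta_c)}\le\sum_{k\in c}\frac{g_k}{I(p_k,p_a)}\le\frac K{2g}.$$
Hence $B_w\ge2\ell/I^+(p_w,p_a-\beta_c)$.

Let $(e_k,q_k)=(I(\mu_k,\mu^*),q)$ for an arm of a spread cluster, and $(e_w,q_w)=(b_w,q-\beta_c)$ for a probe. On $G$ we have $B_k\ge1.9\,\ell/e_k$, and all thresholds are at most $1.1\,\ell$. Falling back at arm $k$ therefore requires $I^+(\hat\mu_k,q_k)<0.6\,e_k$ at a sample size of at least $1.9\,\ell/e_k$.

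This forces $|\hat\mu_k-\mu_k|$ to exceed a positive constant. By Hoeffding's inequality and a union bound over sample sizes, it has probability $e^{-\Omega(\ell)}$. So the fallback contributes $o(1)$ on $G$ as well.

**Part 4: Overshoot.** Work on $G$, and let $\rho=\log\frac1{1-\mu^*}$. For $k\in c$, define $X_k$ and $V_k$ as in Lemma 2, with $r=(q-\beta_c)^+$ if $k\in S$ and $r=0$ otherwise. Then
$$Z_i=V_i+\sum_{k\in c}X_k .$$
Either $X_k\equiv0$ or $q-r=\beta_c$, so Lemma 2(ii) holds with constant $1/\beta_c$. When Step 4 begins, all $X_k$ and $V_k$ are $O(n_+)$. Let $\tau$ be the time at which Step 4 ends, for either reason.

*Spread clusters.* We claim that $Z_i(\tau)\le f_i+O(1)$ for every $i\in c$. Note that the algorithm pulls a minimizer of $V_j-f_j$.

If $i$ is never pulled in Step 4, this rule keeps every $V_j$ at $O(n_+)$. By Lemma 2(ii), $Z_i(\tau)=O(n_+)\le f_i$.

Otherwise, let $t$ be the moment just before the last pull of $i$. Then $Z_i(t)<f_i$ and $V_i(\tau)\le V_i(t)+\rho$. If an arm $j\neq i$ is pulled after $t$, its last pull shows that
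$$V_j(\tau)-f_j\le V_i(\tau)-f_i+\rho\le V_i(t)-f_i+2\rho\le V_j(t)-f_j+2\rho .$$
So between $t$ and $\tau$ each $V_j$ rises by at most $2\rho$. By Lemma 2(ii), each $X_j$ rises by at most $2\rho/\beta_c$. The claim follows.

*Probed clusters.* Let $i_0$ minimize $V_i$ over $i\ne w$. These values do not change during Step 4. We claim that $Z_{i_0}(\tau)\le\max_{i\in c}f_i+\rho$.

This is clear if $w$ is never pulled. Otherwise some $Z_j<f_j$ just before the last pull of $w$. If $V_j\ge V_{i_0}$ at that moment, then $Z_{i_0}<f_j$. If not, then $j=w$ and $V_w=O(n_+)$, so $Z_{i_0}=O(n_+)$ by Lemma 2(ii). The last pull adds at most $\rho$, which proves the claim.

**Part 5: From the statistics to the counts.** Let $M_k=N_k(\hat\mu_k-\mu_k)$. On $v\le\mu^*$, the function $I^+(u,v)$ is Lipschitz in $v$ with constant $1/(1-\mu^*)$. So replacing $q$ by $\mu^*$ changes $Z_i$ by $O(\kappa^{1/4})$ on $G$. The function is also convex in $u$, so it lies above its tangent at $u=\mu_k$. At time $\tau$ this gives
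$$J_i(N)\le Z_i+\sum_{k\in c\setminus S}b_kN_k+\sum_{k\in c}\sigma_{ik}M_k+O(\kappa^{1/4}).\tag{16}$$
The coefficients $\sigma_{ik}$ are bounded. They, the plan, $i_0$ and $G$ are all determined before Step 4.

On $G$, every active arm with $b_k>0$ belongs to $S$. On $G\cap H$, every arm with $b_k>0$ does. The first sum in (16) thus contributes $O(n_+)\mathbb P(H^c)=o(1)$ in expectation.

For the second sum, optional stopping lets us replace $M_k(\tau)$ by its value at the end of Step 2. That value has second moment at most $3n_+$. So the sum contributes $O(\kappa^{3/4})$.

Now use (6) for spread clusters, and (7) with $\min_{i\ne w}J_i\le J_{i_0}$ for probed ones. Parts 1, 3 and 4 give
$$R(T,\theta)\le\mathbb E\Big[\mathbf 1_G\Big(\sum_{c\text{ spread}}\sum_{i\in c}y_if_i+\sum_{c\text{ probed}}\big(C_c\max_{i\in c}f_i+\Phi_c(N(\tau))\big)\Big)\Big]+O(\kappa^{3/4}),\tag{17}$$
where the modes are those of the plan in use.

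For every instance, $f_i\le\ell+O(\kappa)$ and $\Phi_c(N(\tau))=O(n_+)$. Hence $R(T,\theta)\le C(\theta)\ell+O(\kappa^{3/2})$.

Finally, let $\theta$ be regular. On $G$ the plan is that of $\theta$, and an active arm $k\neq a$ lies in $S$ exactly when $b_k>0$. Active arms have $\log B_k=\kappa+O(\log\kappa)$, and inactive arms have $\log B_k=O(\log\kappa)$. Therefore
$$f_i=\ell-\tfrac52\kappa+O(\log\kappa)+\begin{cases}\frac\kappa2\,\#\{k\in c:k\ne i,\ b_k>0\},&c\text{ spread},\\[2pt]0,&c\text{ probed}.\end{cases}$$

On $H$, the first estimate is clear, program (4) is feasible by Lemma 3, and Step 2 accepts. Then $N_k(\tau)=n_-+n_k$ for inactive arms. Since $\Phi_c$ is Lipschitz, Lemma 3 gives
$$\sum_{c\text{ probed}}\Phi_c(N(\tau))\le\Big(\sum_{c\text{ probed}}\Gamma_c+o(1)\Big)\kappa .$$
On $H^c$ these terms contribute $O(n_+)\mathbb P(H^c)=o(1)$. Substituting in (17) yields
$$R(T,\theta)\le C(\theta)\ell+\Big(-\tfrac52C(\theta)+\sum_c\Gamma_c+o(1)\Big)\kappa=C(\theta)\ell+\big(C_2(\theta)+o(1)\big)\kappa .\qquad∎$$
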